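# Optimization of the Parrilo–Sturmfels Random Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sums of squares lower bound for the test polynomials $x_1^{2d}+\dots+x_n^{2d}+g$ of Parrilo and Sturmfels, where $g$ is a dense random polynomial of degree less than $2d$. For fixed $n$, the bound equals the minimum with probability tending to one as $d\to\infty$. For fixed $d\ge2$ and $n\to\infty$, the ratio of the bound to the minimum has exact order $n^{d(2d-3)/2}$ with high probability. In the latter case, Lasserre's relaxations on the ball prescribed by Marshall gain at most a constant factor up to order $cn^{d-3/4}$.

The method of Shor [17] and Parrilo bounds the minimum $f^*$ of a polynomial $f$ from below by the supremum $f^{\rm sos}$ of all $\lambda$ such that $f-\lambda$ is a sum of squares. Parrilo and Sturmfels [14] tested it on $f=x_1^{2d}+\dots+x_n^{2d}+g$, where $\deg g<2d$ and the coefficients of $g$ are independent uniform integers in $[-K,K]$. This family contains polynomials with $f^{\rm sos}<f^*$, yet equality held in every random trial.

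Marshall [13] showed that a polynomial which is stably bounded from below can be minimized on an explicit ball, where Lasserre's relaxations [11] converge to $f^*$. Pointing to these experiments, he asked when this reduction to the compact case is needed [13, 5.5(3)].

We answer the question for the test polynomials in both asymptotic regimes, uniformly in $K$. In high degree, with $n$ fixed, the reduction is almost never needed. In many variables, with $d\ge2$ fixed, it is almost always needed, and with Marshall's radius it requires relaxations of order superlinear in $n$.

The closest precedent for the first result is the theorem of Lasserre and Netzer [12] that a fixed polynomial, nonnegative on $[-1,1]^n$, becomes a sum of squares after a small perturbation of high degree. Like them, we pass from linear functionals to a limiting measure. Here, however, the degree of $g$ grows with $d$, and approximation is not enough, because $f-f^*$ has a zero. Cartis and Zhu [4] study exactness when a regularizing term is sufficiently large. An average-case analysis on the sphere, with $n$ and the degree fixed, is given in [21].

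The second result is related to work on random tensors on the sphere. Hopkins, Shi and Steurer [8] found the gap of the degree four relaxation for cubics up to logarithmic factors. Bhattiprolu, Guruswami and Lee [3] found the gap of the first relaxation up to constants for each even order. Lower bounds for higher relaxations are in [7]. Our problem involves tensors of odd order. We adapt the approach of [8] to every odd order, without logarithmic losses.

Section 1 fixes the model. Sections 2 and 3 develop estimates for positive functionals, and Section 4 uses them to prove exactness in high degree (Theorem 4.3). Section 5 determines the gap in many variables (Theorem 5.3). Section 6 bounds from below the cost of reducing to the compact case (Theorem 6.2).

## 1 The Test Polynomials

Throughout, $n,d\ge2$ and $m=2d$. (For $n=1$ one always has $f^{\rm sos}=f^*$.) Put $\Lambda_k=\{\alpha\in\mathbb N^n:|\alpha|=k\}$, and let $P_d$ be the space of real polynomials of degree at most $m$.

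A linear functional $L$ on $P_d$ is *positive* if $L(q^2)\ge0$ whenever $\deg q\le d$. We identify $L$ with the array $L_\alpha=L(x^\alpha)$. Let $K_d$ be the set of positive $L$ with $L(1)=1$. By [13, Proposition 2.3],
$$f^{\rm sos}=\inf\{L(f):L\in K_d\}\qquad(f\in P_d).\tag{1.1}$$

Fix $B\ge1$. A *test polynomial* is
$$f=\sum_{i=1}^n x_i^m+\sigma\sum_{|\alpha|<m}\xi_\alpha x^\alpha,\tag{1.2}$$
where $\sigma\ge1/B$ and the $\xi_\alpha$ are independent, identically distributed, symmetric random variables of variance $1$ with $|\xi_\alpha|\le B$. Both $\sigma$ and the distribution may depend on $n$ and $d$. The choice $B=2$, $\sigma^2=K(K+1)/3$ covers the family in [14] for every $K\ge1$.

Theorems are stated for (1.2). In proofs we replace $f$ by $\sigma^{-m}f(\sigma x)$, so that
$$f=\sum_i x_i^m+\sum_{k<m}g_k,\qquad g_k=\sum_{\alpha\in\Lambda_k}a_\alpha x^\alpha,\qquad a_\alpha=\sigma^{|\alpha|+1-m}\xi_\alpha .\tag{1.3}$$
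Thus $a_\alpha=\xi_\alpha$ on $\Lambda_{m-1}$, and $|a_\alpha|\le B^{m-|\alpha|}$ for all $\alpha$.

The letters $c,C$ denote positive constants which may change from line to line. In Sections 2–4 they may depend on $n$ and $B$, but not on $d$. In Sections 5 and 6 they depend only on $d$ and $B$.

## 2 Positive Functionals

Let $L$ be positive, and let $\|q\|_L=L(q^2)^{1/2}$. For $\alpha\in\Lambda_k$, $k\ge1$, put
$$A_\alpha=\sum_i\frac{\alpha_i}{k}x_i^k-x^\alpha .$$
For even $k$ this is a sum of squares, by Hurwitz [9]. Consequently
$$\|x^\beta q\|_L\le\max_i\|x_i^{|\beta|}q\|_L\qquad(|\beta|+\deg q\le d).\tag{2.1}$$

We call $\Lambda_{m-2},\Lambda_{m-1},\Lambda_m$ the *top levels*, and set
$$|L|=\max_i\max\{L(x_i^m),L(x_i^{m-2})\}.$$
By (2.1) and Cauchy–Schwarz, $|L_\alpha|\le|L|$ on the top levels.

Let $\omega_j$ be the diameter of $\{x^\beta:j\le|\beta|\le d\}$ in the seminorm $\|\cdot\|_L$, and write $\omega=\omega_{d-1}$. If $\omega_0=0$, then $L$ is a multiple of evaluation at $\mathbf 1=(1,\dots,1)$.

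**Lemma 2.1**

(1) *$|L(A_\alpha)|\le n\,\omega_{\lfloor k/2\rfloor}^2$ for $\alpha\in\Lambda_k$, $1\le k\le m$.*

(2) *There is an affine function $\ell$ on $\mathbb R^n$ such that $\psi_\alpha=L_\alpha-\ell(\alpha)$ satisfies $|\psi_\alpha|\le(4n+2)\omega^2$ on the top levels.*

**Proof** (1) List the $k$ factors of $x^\alpha$ in order of index, and put $j=\lfloor k/2\rfloor$. Let $x^\beta$ be the product of the first $j$ factors and $x^\gamma$ the product of the last $j$. Let $x^\delta$ be the middle factor, or $1$ if $k$ is even. Then
$$2A_\alpha=A_{2\beta+\delta}+A_{2\gamma+\delta}+x^\delta(x^\beta-x^\gamma)^2 .$$
The value of $L$ on the last term has modulus at most $\omega_j^2$, by Cauchy–Schwarz. The supports of $2\beta+\delta$ and $2\gamma+\delta$ lie in that of $\alpha$ and share at most one index.

Let $M_r$ be the maximum of $|L(A_\alpha)|$ over $\alpha\in\Lambda_k$ with support of size at most $r$. Then $M_1=0$, and $2M_r\le M_r+M_{r-1}+\omega_j^2$ for $r\ge2$. This gives (1).

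(2) Choose $\ell$ so that $\psi$ vanishes at $me_1$ and at every $(m-1)e_i$. By (1), $|\psi|\le n\omega^2$ on $\Lambda_{m-1}$. For $\beta,\beta',\gamma,\gamma'\in\Lambda_{d-1}\cup\Lambda_d$, Cauchy–Schwarz gives
$$|\psi_{\beta+\gamma}-\psi_{\beta'+\gamma}-\psi_{\beta+\gamma'}+\psi_{\beta'+\gamma'}|\le\omega^2 .$$
Taking $\beta,\beta',\gamma\in\Lambda_d$ and $\gamma'\in\Lambda_{d-1}$, we get $|\psi_{\beta+\gamma}-\psi_{\beta'+\gamma}|\le(2n+1)\omega^2$. Two such steps lead from any point of $\Lambda_m$ to $me_1$. For $\Lambda_{m-2}$, take $\beta,\gamma\in\Lambda_{d-1}$ and $\beta'=\gamma'=de_1$. ∎

The lower levels will be controlled by the polynomials
$$\varphi_k(t)=t^k-1-\frac{k}{m-1}(t^{m-1}-1),\qquad\varphi=\varphi_m .$$
We use freely that nonnegative univariate polynomials and nonnegative binary forms are sums of squares.

**Lemma 2.2**

(1) *For real $t$, $\varphi(t)\ge\frac12t^{m-2}(t-1)^2$ and $\varphi(t)\ge(t-1)^2/(4m)$.*

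(2) *$|\varphi_k|\le C2^{m-k}\varphi$ on $\mathbb R$ for $1\le k\le m-2$.*

(3) *$\omega_j^2\le C4^{d-j}\big(\omega^2+\sum_iL(\varphi(x_i))\big)$ for $0\le j<d$.*

**Proof** (1) We have
$$(m-1)\varphi=(m-1)t^m-mt^{m-1}+1=(t-1)^2\Big(dt^{m-2}+(1+t)^2\sum_{j=1}^{d-1}jt^{2j-2}\Big).$$
This gives the first inequality. The last factor is at least $1$ outside $[-1,0]$. On $[-1,0]$ the middle expression is at least $1$, and $1\ge(t-1)^2/4$.

(2) Distinguishing $|t|\ge1/2$ from $|t|\le1/2$, we see that
$$|t|^j\le2^{m-2-j}(t^{m-2}+2^{2-m})\qquad(0\le j\le m-2).\tag{2.2}$$
Now $\varphi'=mt^{m-2}(t-1)$ and $\varphi_k'=-k(t-1)\sum_{j=k-1}^{m-3}t^j$. Hence
$$|\varphi_k'|\le2^{m-k}\big(|\varphi'|+m2^{2-m}|t-1|\big).$$
Integrate from $1$ and apply (1).

(3) For $|\beta|=j<d$, (2.1), (2.2) and (1) give
$$\|x^\beta(x_1-1)\|_L^2\le4^{d-1-j}\big(\omega^2+16m2^{-m}L(\varphi(x_1))\big).$$
Now sum the inequalities $\omega_j\le\omega_{j+1}+2\max_{|\beta|=j}\|x^\beta(x_1-1)\|_L$. ∎

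## 3 Positive Functionals of High Degree

In this section $n$ is fixed and $d$ is large. Let $y$ be an array on one of the top levels. Given an index $l$, put
$$\nabla_iy(\alpha)=y(\alpha+2e_i-2e_l)-y(\alpha)\qquad(i\ne l).$$
Define
$$[y]=\max\ |\nabla^\nu y(\alpha)|\prod_{i\ne l}(1+\alpha_i)^{\nu_i}.$$
The maximum is over all $l$, all $\nu=(\nu_i)_{i\ne l}$ with $|\nu|\le n$, and all $\alpha$ in the level with $\alpha_l-2|\nu|\ge m/(4n)$.

This norm dominates $\|y\|_\infty$. The discrete Leibniz rule gives
$$[yy']\le2^n[y][y'],\qquad[y^j]\le j^n[y]^n\|y\|_\infty^{j-n}\quad(j\ge n).\tag{3.1}$$
For a fixed smooth function $\chi$, the array $\chi(\alpha/m)$ has bounded norm.

**Lemma 3.1** *If $L$ is positive, then $[L]\le C|L|$ on each top level.*

**Proof** Put $r_i=\lfloor\alpha_i/(8n)\rfloor$ for $i\ne l$. Since $\sum2r_i\le\alpha_l-2|\nu|$, there is a monomial $q_0$ such that
$$\nabla^\nu L(\alpha)=L\Big(q_0\prod_{i\ne l}q_i\Big),\qquad q_i=(x_ix_l)^{2r_i}(x_i^2-x_l^2)^{\nu_i}.$$
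Let $k_i=\deg q_i$. On $[0,1]$ we have $s^{r_i}(1-s)^{\nu_i}\le C(1+r_i)^{-\nu_i}$. So the binary forms $h_i\pm q_i$ are sums of squares, where
$$h_i=C(1+\alpha_i)^{-\nu_i}(x_i^{k_i}+x_l^{k_i}).$$
Write $q_0=x^\beta x^\gamma$ with $|\beta|$ and $|\gamma|$ differing by at most one, and put $h_0=(x^{2\beta}+x^{2\gamma})/2$. Then $h_0\pm q_0$ are squares. The identity
$$2(hh'\pm qq')=(h+q)(h'\pm q')+(h-q)(h'\mp q')$$
now gives $|\nabla^\nu L(\alpha)|\le L(h_0\prod_{i\ne l} h_i)$. Every monomial on the right lies in a top level, and the result follows. ∎

The next lemma magnifies a small deviation from a point evaluation. Exponentiating a kernel in this way is a device of Schoenberg [16].

**Lemma 3.2** *Let $L$ be positive, and let $\psi$ be as in Lemma 2.1(2).*

(1) *$[\psi]\le C\omega^2$ on each top level.*

(2) *If $\omega=1$ and $0<s\le1$, then $M_\alpha=e^{s\psi_\alpha}$ is a positive functional, $|M|\le C$, and $[M-1-s\psi]\le Cs^2$ on each top level.*

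**Proof** The case $\omega=0$ is trivial, so by scaling assume $\omega=1$. The matrix $(e^{sL_{\beta+\gamma}})_{|\beta|,|\gamma|\le d}$ is positive semidefinite by the Schur product theorem. Multiplying its entries by $e^{-s\ell(\beta+\gamma)}$ is a diagonal congruence. Hence $M$ is positive, and $|M|\le e^{b}$ with $b=4n+2$.

By Lemma 3.1 with $s=1$, the array $y=1-e^{\psi-b}$ has $[y]\le C$. Also $0\le y\le1-e^{-2b}$. By (3.1), the series $\psi=b-\sum_{j\ge1}y^j/j$ gives $[\psi]\le C$. The exponential series then gives the last assertion. ∎

We need Widder's theorem on Laplace transforms in several variables. See [5] for boxes and [6, Theorem 18.8] for convex sets.

**Theorem 3.3** [5] [6] *Let $G$ be a continuous real function on a nonempty open convex set $D\subseteq\mathbb R^r$. If the kernel $G((\theta+\theta')/2)$ is positive semidefinite, then $G(\theta)=\int e^{\langle u,\theta\rangle}d\mu(u)$ on $D$ for some positive measure $\mu$ on $\mathbb R^r$.*

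Let $\Delta=\{w\in\mathbb R_{\ge0}^n:\sum w_i=1\}$, with relative interior $\Delta^\circ$. Put $\Omega=\{\pm1\}^n\times\Delta^\circ$, with closure $\overline\Omega=\{\pm1\}^n\times\Delta$. For $v=(\epsilon,w)\in\overline\Omega$ define
$$z(v)=(\epsilon_1w_1^{1/m},\dots,\epsilon_nw_n^{1/m}).$$
These points fill the surface $\sum x_i^m=1$. Lemma 3.1, applied to evaluation at $z(v)$, shows that the array $z(v)^\alpha$ has norm at most $C$.

As $d\to\infty$, we say that arrays tend to zero *in the interior* if they do so uniformly on $\{\min_i\alpha_i\ge\eta m\}$ for every $\eta>0$.

**Lemma 3.4** *Consider a sequence of positive functionals $L$ with $d\to\infty$ and $|L|$ bounded. There are a subsequence and a finite positive measure $\mu$ on $\Omega$ such that $L_\alpha-\int z(v)^\alpha d\mu\to0$ in the interior of $\Lambda_{m-1}$, and*
$$\int w_i\,d\mu\le\lim\tfrac12L(x_i^m+x_i^{m-2})\qquad(1\le i\le n).$$

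**Proof** For $s=\pm1$, define $L^s(q)=\frac14L((1+sx_1)^2q)$ on forms of degree $m-2$. This functional is nonnegative on squares. Pass to a subsequence on which all the numbers $L(x_i^m)$, $L(x_i^{m-2})$ and $L^s(x_i^{m-2})$ converge.

Fix $s$. The parity classes in $\Lambda_{m-2}$ form the group $E$ of vectors of even weight in $(\mathbb Z/2)^n$. By Lemma 3.1, on each class $L^s_\gamma$ is a bounded function of $\gamma/|\gamma|$, which is locally Lipschitz in $\Delta^\circ$ uniformly in $d$. By Arzelà–Ascoli, along a subsequence there are continuous functions $G_\tau$ on $\Delta^\circ$, $\tau\in E$, such that $L^s_\gamma-G_\tau(\gamma/|\gamma|)\to0$ in the interior for $\gamma\equiv\tau$.

The sign vectors with $\epsilon_1=s$ give each character of $E$ once. For such an $\epsilon$ put $G^\epsilon=2^{1-n}\sum_\tau\epsilon^\tau G_\tau$. Take finitely many points $\theta^j\in\Delta^\circ$ and reals $t_j$. For each $j$, choose one exponent $\beta$ from each parity class of $\Lambda_{d-1}$, with $\beta/d\to\theta^j$. Let $q$ be the sum of all the resulting terms $t_j\epsilon^\beta x^\beta$. Then
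$$0\le\lim L^s(q^2)=4^{n-1}\sum_{j,j'}t_jt_{j'}G^\epsilon\big((\theta^j+\theta^{j'})/2\big).$$
So Theorem 3.3 applies to $G^\epsilon$, in the coordinates $\theta_1,\dots,\theta_{n-1}$.

Each exponential $e^{\langle u,\theta\rangle}$ is, on $\Delta$, a positive multiple of $w^\theta$ for a unique $w\in\Delta^\circ$. Fourier inversion on $E$ therefore gives a positive measure $\mu^s$ on $\Omega\cap\{\epsilon_1=s\}$ with
$$G_\tau(\theta)=\int\epsilon^\tau w^\theta\,d\mu^s .$$
Since $L^s(A_\gamma)\ge0$, we have $G_0(\theta)\le\sum_i\theta_i\lim L^s(x_i^{m-2})$. Letting $\theta\to e_i$, Fatou's lemma gives $\int w_i\,d\mu^s\le\lim L^s(x_i^{m-2})$. In particular $\mu^s$ is finite, and the displayed integral is continuous for $\theta\in[0,1]^n$.

Take $\mu=\mu^++\mu^-$. The first assertion follows from $L_{\gamma+e_1}=L^+_\gamma-L^-_\gamma$. The second follows from $L^+(q)+L^-(q)=\frac12L((1+x_1^2)q)$ and $L(x_1^2x_i^{m-2})\le L(x_i^m)+2|L|/m$. ∎

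We now bring in the random coefficients. Put $N=m^{(n-1)/2}$.

**Lemma 3.5** *For each large $d$ there is a function $\Theta\ge0$ of the $\xi_\alpha$, with $\mathbb E\Theta\le C$, such that the following hold for $k=m-1$ and $k=m-2$.*

(1) *$|\sum_{\Lambda_k}\xi_\alpha y_\alpha|\le CN\sqrt\Theta\,[y]$ for every array $y$.*

(2) *Suppose that, along a sequence of coefficient vectors and arrays with $d\to\infty$, both $\Theta$ and $[y]$ are bounded and $y\to0$ in the interior. Then $N^{-1}\sum_{\Lambda_k}\xi_\alpha y_\alpha\to0$.*

**Proof** Choose smooth functions $\chi_1,\dots,\chi_n$ with sum $1$ near $\Delta$, such that $\chi_l(\theta)=0$ for $\theta_l\le1/(2n)$. It suffices to treat each array $u(\alpha)=\chi_l(\alpha/m)y_\alpha$.

Drop the $l$th coordinate, and extend $u$ by zero to $\mathbb N^{n-1}$. Put
$$D=\prod_{i\ne l}\nabla_i,\qquad\pi_\alpha=\prod_{i\ne l}(1+\alpha_i),\qquad S_\alpha=\sum_{\gamma:\ \alpha-\gamma\in2\mathbb N^{n-1}}\xi_\gamma .$$
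Then $\mathbb ES_\alpha^2\le\pi_\alpha$ and $\sum_{\Lambda_k}\pi_\alpha^{-1/2}\le CN$. Let $\Theta$ be the sum of $N^{-1}\sum_{\Lambda_k}S_\alpha^2\pi_\alpha^{-3/2}$ over all $l$ and both values of $k$. Thus $\mathbb E\Theta\le C$. Summation by parts and Cauchy–Schwarz give
$$\Big|\sum\xi_\alpha u(\alpha)\Big|^2=\Big|\sum S_\alpha Du(\alpha)\Big|^2\le N\Theta\sum_{\Lambda_k}\pi_\alpha^{-1/2}\big(\pi_\alpha Du(\alpha)\big)^2.\tag{3.2}$$
Since $|\pi_\alpha Du(\alpha)|\le C[y]$, we obtain (1).

For (2), fix $\eta>0$. On the set where $\alpha_i\ge\eta m$ for all $i\ne l$, the array $u$ tends to zero uniformly, and $m^{|\nu|}\nabla^\nu u$ is bounded for $|\nu|\le n$. Any array $u'$ on this set satisfies
$$\|\nabla_iu'\|_\infty\le\frac2h\|u'\|_\infty+h\|\nabla_i^2u'\|_\infty\qquad(h=1,2,\dots).$$
Take $h=\lfloor\delta m\rfloor$ with $\delta$ arbitrarily small. By induction, $m^{|\nu|}\nabla^\nu u\to0$ uniformly there for $|\nu|\le n-1$.

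This set therefore contributes $o(N)$ to the last sum in (3.2). Its complement contributes at most $CN[y]^2\sqrt{\eta+1/m}$. Let $\eta\to0$. ∎

## 4 Exactness in High Degree

Keep $n$ fixed, and define $Z_d(v)=-g_{m-1}(z(v))/N$. Give $C(\Omega)$ the topology of locally uniform convergence. Call $Z\in C(\Omega)$ *regular* if it is smooth, all its critical points are nondegenerate, and it attains its supremum at no more than one point.

**Lemma 4.1** *As $d\to\infty$, $Z_d$ converges in distribution in $C(\Omega)$ to a Gaussian field $Z$ which is almost surely regular.*

**Proof** The functions $-N^{-1}\sum_{\Lambda_{m-1}}\xi_\alpha\epsilon^\alpha e^{\langle\alpha,u\rangle/m}$ of $u\in\mathbb C^n$ have locally uniformly bounded second moments. By the mean value inequality and Montel's theorem, their laws are tight in the space of entire functions. Put $u_i=\log w_i$. Lindeberg's theorem gives convergence of $Z_d$ to a real analytic centered Gaussian field.

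Taking Riemann sums in each parity class, we find
$$\mathbb E\,Z(\epsilon,w)Z(\epsilon',w')=\pm\int_\Delta w^\theta w'^{\,\theta}\,d\theta_1\cdots d\theta_{n-1}\quad\text{if }\epsilon'=\pm\epsilon,$$
and the covariance is zero otherwise.

Thus $Z(v)-Z(v')$ has positive variance for $v\ne v'$. A continuous Gaussian field with this property on a $\sigma$-compact metric space almost surely has at most one maximizer [10, Lemma 2.6].

The derivative of $Z$ in a tangent direction $h\ne0$ has variance $\int_\Delta w^{2\theta}(\sum\theta_ih_i/w_i)^2d\theta>0$. So the gradient is a smooth random field whose value has a density, bounded locally uniformly in $v$. Such a field almost surely has no degenerate zero [1, Proposition 6.5]. ∎

The main step is deterministic.

**Proposition 4.2** *Consider a sequence of polynomials (1.3), with $|\xi_\alpha|\le B$, $\sigma\ge1/B$ and $d\to\infty$. Suppose that $\Theta$ is bounded and that $Z_d\to Z$ in $C(\Omega)$, with $Z$ regular. Then, for all large $d$ in the sequence, $L(f)\ge f^*$ for every $L\in K_d$. Equality holds for exactly one $L$, which is a point evaluation.*

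**Proof** Constants may now depend on the sequence, but not on $d$ or $L$.

*Step 1: the position of the minimum.* If $v_d$ approaches $\overline\Omega\setminus\Omega$, then $z(v_d)^\alpha\to0$ in the interior, so $Z_d(v_d)\to0$ by Lemma 3.5(2). This holds along every subsequence. It follows that $Z$ extends continuously by zero to $\overline\Omega$, and that $Z_d\to Z$ uniformly there.

The function $Z$ is odd in $\epsilon$ and is not identically zero. So it has a maximum $\zeta>0$, attained at a unique point $v^*=(\epsilon^*,w^*)\in\Omega$. By nondegeneracy and compactness,
$$1-Z(v)/\zeta\ge c\,\|v-v^*\|^2\qquad(v\in\Omega).\tag{4.1}$$

At the points $z(v)$, Lemma 3.5(1) gives $|g_{m-1}|,|g_{m-2}|\le CN$. Also $|g_{m-j}|\le B^jN^2$ for every $j\ge1$, since $|\Lambda_{m-j}|\le N^2$. Hence, uniformly for $R\ge\zeta N/2$,
$$f(Rz(v))=R^{m-1}\big(R-NZ_d(v)+O(1)\big).$$
Fix $0<\eta<\zeta/4$. For large $d$ this gives $f^*\le-((\zeta-\eta)N)^{m-1}$. On the other hand, for $0\le R\le(\zeta-2\eta)N$ and large $d$,
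$$f(Rz(v))\ge-CN\big((\zeta-2\eta)N\big)^{m-1}>f^*.$$

Let $p=Rz(v_d)$ be a minimizer of $f$. We have shown that $\zeta-2\eta\le R/N\le Z_d(v_d)+o(1)$. As $\eta$ is arbitrary, $R/N\to\zeta$ and $v_d\to v^*$. For large $d$ write $v_d=(\epsilon^*,\lambda)$ and $\bar z=z(v_d)$. Then $\lambda\to w^*$, and no coordinate of $p$ vanishes.

*Step 2: moving the minimum to $\mathbf 1$.* Put $b_\alpha=a_\alpha\bar z^\alpha R^{|\alpha|-m}$ and
$$h(x)=R^{-m}\big(f(p_1x_1,\dots,p_nx_n)-f^*\big)=\sum_i\lambda_i(x_i^m-1)+\sum_{0<|\alpha|<m}b_\alpha(x^\alpha-1).$$
It suffices to show that $L(h)\ge0$ for positive $L$, with equality only if $\omega_0=0$.

Set $b_{ik}=\sum_{\Lambda_k}b_\alpha\alpha_i/k$. Since $\nabla h(\mathbf 1)=0$, we have $m\lambda_i+\sum_kkb_{ik}=0$. Therefore
$$h=\Phi+\sum_i\sum_{k=1}^{m-2}b_{ik}\varphi_k(x_i)-\sum_{0<|\alpha|<m}b_\alpha A_\alpha,\qquad\Phi=\sum_i\lambda_i\varphi(x_i).\tag{4.2}$$
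The bound on $a_\alpha$, Lemma 3.5(1) and (3.1) give
$$\sum_{|\alpha|\le m-3}2^{m-|\alpha|}|b_\alpha|\le\frac CN,\qquad\Big|\sum_{\Lambda_{m-2}}b_\alpha y_\alpha\Big|\le\frac CN[y],\qquad\Big|\sum_{\Lambda_{m-1}}b_\alpha y_\alpha\Big|\le C[y].\tag{4.3}$$
In particular $\sum_{k\le m-2}2^{m-k}|b_{ik}|\le C/N$, and so $b_{i,m-1}=-\lambda_i+o(1)$.

Define
$$Q=\tfrac12\sum_i\lambda_ix_i^{m-2}(x_i-1)^2,\qquad F=Q-\sum_{\Lambda_{m-1}}b_\alpha A_\alpha .$$
On $\Lambda_{m-2}$ the array $L(A_\alpha)=\psi(A_\alpha)$ has norm at most $C\omega^2$, by Lemma 3.2(1). On the lower levels, Lemmas 2.1(1) and 2.2(3) give $|L(A_\alpha)|\le C2^{m-|\alpha|}(\omega^2+L(\Phi))$. Using also Lemma 2.2(2), we deduce from (4.2) and (4.3) that
$$L(h)\ge L(\Phi-Q)+L(F)-\frac CN\big(\omega^2+L(\Phi)\big).$$
Here $L(\Phi-Q)\ge0$ by Lemma 2.2(1), and $0\le L(Q)\le\omega^2/2$. So, for large $d$,
$$L(h)\ge\tfrac12L(\Phi-Q)+L(F)-C\omega^2/N.\tag{4.4}$$

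We claim that there is $c>0$ such that, for large $d$ and every positive $L$,
$$L(F)\ge c\,\omega^2.\tag{4.5}$$
Granting this, (4.4) gives $L(h)\ge0$. Equality forces $\omega=L(\Phi)=0$, and then $\omega_0=0$ by Lemma 2.2(3). It remains to prove (4.5).

*Step 3: a polynomial which detects $\omega$.* If $\omega=0$, then $L(F)=0$ by Lemma 2.1(1). So if (4.5) fails, then along a subsequence there are positive $L$ with $\omega=1$ and $\limsup L(F)\le0$.

Choose $\beta^0\in\Lambda_{d-1}$ with $\beta^0/d\to(1/n,\dots,1/n)$. Join every element of $\Lambda_d$ to $\beta^0$, and every element of $\Lambda_{d-1}$ to $\beta^0+e_1$. This graph has diameter at most $3$. Hence it has an edge $(\beta,\gamma)\in\Lambda_d\times\Lambda_{d-1}$ with $\|x^\beta-x^\gamma\|_L\ge1/3$.

Choose $j$ with $\beta_j>0$, and put $\beta'=\gamma+e_1$ and $\gamma'=\beta-e_j$. Define
$$2U=A_{2\beta}+A_{2\gamma}+(x^\beta-x^\gamma)^2+A_{2\beta'}+A_{2\gamma'}+(x^{\beta'}-x^{\gamma'})^2 .$$
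Each term is a sum of squares, so $L(U)\ge1/18$.

Pass to a subsequence on which $(\beta+\gamma)/m\to\theta$, and on which $\beta+\gamma$ and $\beta'+\gamma'$ have constant parities $\tau$ and $\tau'$. By the choice of the graph, $\theta_i\ge1/(2n)$ for all $i$. We have
$$\begin{aligned}F&\approx\tfrac12\sum_i\lambda_i(x_i^m+x_i^{m-2})+\sum_{\Lambda_{m-1}}b_\alpha x^\alpha,\\ U&\approx\sum_i\theta_i(x_i^m+x_i^{m-2})-x^{\beta+\gamma}-x^{\beta'+\gamma'},\end{aligned}\tag{4.6}$$
where $\approx$ means equality up to a combination of the $x_i^{m-2},x_i^{m-1},x_i^m$ with coefficients tending to zero.

Consider on $\Omega$ the function
$$u(\epsilon,w)=2\sum_i\theta_i\frac{w_i}{w_i^*}-\big((\epsilon\epsilon^*)^\tau+(\epsilon\epsilon^*)^{\tau'}\big)\prod_i\Big(\frac{w_i}{w_i^*}\Big)^{\theta_i}.$$
It is bounded and smooth, and it vanishes with its gradient at $v^*$. By (4.1) there is $\kappa>0$ such that $\kappa u\le1-Z/\zeta$ on $\Omega$ and $2\kappa\theta_i\le w_i^*$ for all $i$.

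*Step 4: magnification.* Fix $0<s\le1$, and let $M=e^{s\psi}$ be as in Lemma 3.2(2). The functionals $M'_\alpha=\bar z^\alpha M_\alpha$ are positive and $|M'|$ is bounded. Lemma 3.4 gives a subsequence and a measure $\mu$, with
$$\delta_i:=\lim\tfrac12M'(x_i^m+x_i^{m-2})-\int w_i\,d\mu\ge0 .$$
By Lemmas 3.1 and 3.5(2),
$$\sum_{\Lambda_{m-1}}b_\alpha M_\alpha=\frac1R\sum_{\Lambda_{m-1}}\xi_\alpha M'_\alpha=-\frac NR\int Z_d\,d\mu+o(1)\longrightarrow-\frac1\zeta\int Z\,d\mu .$$
Thus (4.6) yields
$$\lim M(F)=\sum_i\delta_i+\int(1-Z/\zeta)\,d\mu,\qquad\lim M(U)=\sum_i\frac{2\theta_i}{w_i^*}\delta_i+\int u\,d\mu .$$
By the choice of $\kappa$, $\lim M(F-\kappa U)\ge0$.

The polynomial $F-\kappa U$ vanishes with its gradient at $\mathbf 1$. It is therefore annihilated by every array which is affine in $\alpha$. By Lemma 3.2(2), (4.3) and (4.6),
$$|M(F-\kappa U)-sL(F-\kappa U)|\le Cs^2,$$
with $C$ independent of $s$ and $d$. Hence $\limsup L(F)\ge\kappa/18-Cs$. For small $s$ this is a contradiction, and (4.5) is proved. ∎

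**Theorem 4.3** *Fix $n\ge2$ and $B$, and let $f$ be a test polynomial (1.2). With probability tending to $1$ as $d\to\infty$,*
$$f^{\rm sos}=f^*,$$
*$f$ has a unique minimizer, and evaluation at that minimizer is the only optimal solution of (1.1).*

**Proof** Suppose that the conclusion fails with probability at least $\delta>0$ for infinitely many $d$. Choose $\Theta_0$ with $\mathbb P(\Theta>\Theta_0)\le\delta/2$ for all large $d$. Let $\mathcal F_j$ be the closure in $C(\Omega)$ of the set of all $Z_d$, $d\ge j$, which come from polynomials with $\Theta\le\Theta_0$ for which the conclusion fails.

By Lemma 4.1 and the portmanteau theorem, $\mathbb P(Z\in\mathcal F_j)\ge\delta/2$ for all large $j$. These sets decrease, so their intersection has positive probability and contains a regular function. This contradicts Proposition 4.2 and (1.1). ∎

Note: Since $\sigma$ and the distribution were allowed to depend on $d$, the convergence is uniform in the parameter $K$ of [14].

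## 5 The Gap in Many Variables

Now fix $d\ge2$, let $n$ be large, and put $k=2d-1$. Let $T$ be the symmetric tensor with $g_k=\langle T,x^{\otimes k}\rangle$. Define
$$W_{IJ}=\sum_{H\in[n]^{d-1}}T_{HI}T_{HJ}\quad(I,J\in[n]^d),\qquad W^\circ=W-\mathbb EW .$$
The entry $\mathbb EW_{IJ}$ vanishes unless $J$ is a rearrangement of $I$. So $\|\mathbb EW\|\le Cn^{d-1}$ in operator norm.

For $1\le r<d$, rearrange $W^\circ$ into an $n^d\times n^d$ matrix $W^{(r)}$. Its row index consists of $r$ entries of $I$ and $d-r$ entries of $J$, and its column index consists of the remaining entries.

We use the following consequence of [2, Corollary 2.2 and Lemma 2.5]. If $X$ is a centered Gaussian $D\times D$ matrix, $D\ge2$, and $\operatorname{Cov}X$ is the covariance matrix of its entries, then
$$\mathbb E\|X\|\le C\big(\|\mathbb EXX^\top\|^{1/2}+\|\mathbb EX^\top X\|^{1/2}+\|\operatorname{Cov}X\|^{1/2}(\log D)^{3/2}\big).\tag{5.1}$$

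**Lemma 5.1** *$\mathbb E\|W^{(r)}\|\le Cn^{k/2}$ for $1\le r<d$.*

**Proof** Put $p=n^r$ and $q=n^{d-r}$. Regard each slice $S_H$, $H\in[n]^{d-1}$, of a tensor $S$ of order $k$ as a $p\times q$ matrix. Set $M(S,S')=\sum_HS_H\otimes S_H'^{\top}$. Then $W^{(r)}=M(T,T)-\mathbb EM(T,T)$.

Write $T=\sum\xi_\alpha E_\alpha$, where $E_\alpha$ is the symmetric tensor of $x^\alpha$. The diagonal part $\sum(\xi_\alpha^2-1)M(E_\alpha,E_\alpha)$ has expected squared Frobenius norm at most $Cn^k$.

By decoupling, the off-diagonal part has expected norm at most $4\mathbb E\|M(T,T')\|$, where $T'$ is an independent copy of $T$. By the contraction principle, we may replace the $\xi_\alpha$ and $\xi'_\alpha$ by independent centered Gaussians of variance at least $1$, at the cost of a constant factor. For both tools see [20, Chapter 6].

We may thus replace $T,T'$ by the symmetrizations of independent tensors $G,G'$ with independent standard Gaussian entries. The symmetrization of $G$ is an average of tensors distributed like $G$. So it suffices to bound $\mathbb E\|X\|$ for $X=M(G,G')$.

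Condition on the matrices $Y_H=G_H'^{\top}$. Then
$$\|\mathbb EXX^\top\|=q\Big\|\sum Y_HY_H^\top\Big\|,\qquad\|\mathbb EX^\top X\|=p\Big\|\sum Y_H^\top Y_H\Big\|,\qquad\|\operatorname{Cov}X\|=\big\|(\langle Y_H,Y_{H'}\rangle)_{H,H'}\big\|.$$
A standard Gaussian $a\times b$ matrix has expected squared norm at most $C(a+b)$. Since $p,q\le n^{d-1}$, the first two quantities have expectation at most $Cpqn^{d-1}=Cn^k$. The third has expectation at most $Cn^d$. As $d<k$, (5.1) finishes the proof. ∎

Let $\mathcal K=\{L\in K_d:L(\sum x_i^m)\le n\}$, and let $\mathcal K^*$ be the set of point evaluations in $\mathcal K$. For $L\in\mathcal K$ and $r\le d$, the inequality $t^{2r}\le\frac rdt^m+1-\frac rd$ gives $L(\sum x_i^{2r})\le n$. By Hurwitz's theorem and symmetry, $\sum_{\beta\in\Lambda_r}L_{2\beta}\le|\Lambda_r|\le n^r$. Cauchy–Schwarz then gives
$$\sum_{\alpha\in\Lambda_j}L_\alpha^2\le n^j\qquad(j\le m).\tag{5.2}$$

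For a nonempty deterministic set $\mathcal F\subseteq\mathcal K$ put $V(\mathcal F)=\sup_{L\in\mathcal F}L(-g_k)$. This is a convex function of the $\xi_\alpha$, and it is $n^{k/2}$-Lipschitz by (5.2). Talagrand's inequality for convex Lipschitz functions of bounded independent variables [19, Theorem 6.6] gives
$$\mathbb P\big(|V(\mathcal F)-\operatorname{med}V(\mathcal F)|>sn^{k/2}\big)\le4e^{-cs^2}\qquad(s>0).\tag{5.3}$$

Write $L^t(q)=L(q(tx))$. Let $\|\cdot\|_\gamma$ be the $L^2$ norm for the standard Gaussian measure $\gamma$ on $\mathbb R^n$.

**Lemma 5.2**

(1) *$cn^d\le\operatorname{med}V(\mathcal K^*)\le Cn^d$.*

(2) *$\operatorname{med}V(\mathcal K)\le Cn^{3k/4}$.*

(3) *There are constants $t_0,C_0>0$ such that $\operatorname{med}V(\mathcal K')\ge cn^{3k/4}$, where*
$$\mathcal K'=\{L\in\mathcal K:|L(q)|\le C_0n^{d/2}\|q(t_0x)\|_\gamma\text{ for all }q\in P_d\}.$$

**Proof** By (5.3), means and medians differ by $O(n^{k/2})$.

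(1) At fixed unit vectors, the multilinear form of $T$ is subgaussian with bounded constant, by Hoeffding's inequality. A union bound over a product of $1/(2k)$-nets, of size $e^{Cn}$, shows that its norm is at most $C\sqrt n$ with high probability. Since $\sum x_i^m\le n$ implies $\|x\|\le\sqrt n$, the upper bound follows.

For the lower bound, put $x_i=1$ for $i\le n/2$ and $x_i=s\epsilon_i$ for $i>n/2$, where $|s|\le1$ and $\epsilon_i=\pm1$. The coefficient of $s$ in $g_k$ is $\sum_{i>n/2}\epsilon_iS_i$. Each $S_i$ is a sum of at least $cn^{k-1}$ distinct $\xi_\alpha$, so $\mathbb E|S_i|\ge cn^{d-1}$. Choose $\epsilon_i$ with $\epsilon_iS_i=|S_i|$. Bernstein's inequality at $s=0$ and the oddness of $g_k$ give $V(\mathcal K^*)\ge\sum|S_i|/k$.

(2) Write $g_k=\sum_Hx^Hq_H$ with $q_H=\sum_IT_{HI}x^I$, where $x^I$ is the product of the variables listed in $I$. Then
$$\sum_Hq_H^2=\langle(\mathbb EW+W^{(1)})x^{\otimes d},x^{\otimes d}\rangle .$$
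For $L\in\mathcal K$ and $r\le d$ we have $L(\|x\|^{2r})\le Cn^r$. Hence
$$L(g_k)^2\le L(\|x\|^{2d-2})\,L\Big(\sum q_H^2\Big)\le Cn^k\big(\|\mathbb EW\|+\|W^{(1)}\|\big).$$
Apply Lemma 5.1.

(3) With probability greater than $1/2$, we have $\|W^{(r)}\|\le Cn^{k/2}$ for all $r$, and $\langle T,T\rangle\ge cn^k$. Assume this.

For a tensor $S$ of order $j$, let $\mathrm{He}(S)$ be the component of $\langle S,x^{\otimes j}\rangle$ orthogonal in $L^2(\gamma)$ to all polynomials of lower degree. If $\deg q\le j$, and the degree $j$ part of $q$ has symmetric tensor $S'$, then $\int\mathrm{He}(S)q\,d\gamma=j!\langle S,S'\rangle$. With a small constant $c_1>0$, define
$$\eta=c_1n^{-k/4},\qquad D=1-\eta\,\mathrm{He}(T)+(k!\,\eta)^2\,\mathrm{He}(W^\circ),\qquad L(q)=\int qD\,d\gamma .$$

We check that $L$ is positive. Let $\deg q\le d$, and let $u,v$ be the symmetric tensors of the parts of $q$ of degrees $d$ and $d-1$. Then
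$$\int q^2d\gamma\ge\|u\|^2+\|v\|^2,\qquad\int\mathrm{He}(T)q^2d\gamma=2\,k!\,\langle Tu,v\rangle,$$
where $(Tu)_H=\sum_IT_{HI}u_I$.

Also, $\int\mathrm{He}(W^\circ)q^2d\gamma$ is the sum of $\langle W^\circ,\pi(u\otimes u)\rangle$ over all permutations $\pi$ of the $m$ positions. Of these terms, $2(d!)^2$ equal $\|Tu\|^2-\langle(\mathbb EW)u,u\rangle$. Each of the others equals $\langle W^{(r)}u,u\rangle$ for some $r$. Therefore
$$L(q^2)\ge\|v-k!\,\eta\,Tu\|^2+(1-C\eta^2n^{k/2})\|u\|^2\ge0$$
if $c_1$ is small enough.

Orthogonality and parity give $L(1)=1$ and
$$L(-g_k)=\eta\,k!\,\langle T,T\rangle\ge cn^{3k/4},\qquad L(x_i^m)\le C+C\eta^2\|W^{(1)}\|\le C .$$
Finally, $\langle W^\circ,W^\circ\rangle\le n^d\|W^{(1)}\|^2$, so
$$\|D\|_\gamma^2\le1+C\eta^2n^k+C\eta^4n^{d+k}\le Cn^d .$$
Thus $L^{t_0}\in\mathcal K'$ for suitable constants $t_0,C_0$, and (3) follows. ∎

**Theorem 5.3** *Fix $d\ge2$ and $B$, and let $f$ be a test polynomial (1.2). With probability at least $1-Ce^{-cn}$,*
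$$c\le\frac{-f^*}{\sigma^{2d}\,n^{2d^2-2d+1}}\le C\qquad\text{and}\qquad c\,n^{d(2d-3)/2}\le\frac{f^{\rm sos}}{f^*}\le C\,n^{d(2d-3)/2}.$$
*Moreover, $\mathbb P(f^{\rm sos}=f^*)\le C\exp(-cn^{d-1/2})$.*

**Proof** By (5.2), $|L(g_j)|\le Cn^j$ on $\mathcal K$. So, for $L\in\mathcal K$ and $t\ge1$,
$$L^t(f)=t^mL\Big(\sum x_i^m\Big)+t^kL(g_k)+O\big((nt)^{m-2}\big).$$
Suppose that $L(-g_k)\ge V_0\ge cn^d$. Then, for large $n$,
$$L^t(f)\le-nt^m\qquad\text{for }t=V_0/(3n).\tag{5.4}$$

Conversely, every element of $K_d$ has the form $L^t$ with $L\in\mathcal K$, $t\ge1$ and $L^t(\sum x_i^m)\ge n(t^m-1)$. By (1.1) and Young's inequality,
$$-f^{\rm sos}\le Cn\big(V(\mathcal K)/n+n^{d-3/2}\big)^m.\tag{5.5}$$
The same argument bounds $-f^*$, with $\mathcal K^*$ in place of $\mathcal K$.

By Lemma 5.2 and (5.3), with probability at least $1-Ce^{-cn}$ the quantities $V(\mathcal K^*)$ and $V(\mathcal K)$ have orders $n^d$ and $n^{3k/4}$. By (5.4) and (5.5), $-f^*$ and $-f^{\rm sos}$ then have orders $n^{1+m(d-1)}$ and $n^{1+m(3k/4-1)}$. This is the first assertion.

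For any fixed $\delta>0$, (5.3) also gives $V(\mathcal K)\ge cn^{3k/4}$ and $V(\mathcal K^*)\le\delta n^{3k/4}$ outside an event of probability at most $C_\delta\exp(-c_\delta n^{k/2})$. If $\delta$ is small, these inequalities force $f^{\rm sos}<f^*$ for large $n$. ∎

## 6 The Cost of Reduction to the Compact Case

For $\rho>0$ and $r\ge d$, Lasserre's bound of order $r$ on the ball of radius $\rho$ is
$$f_{(r)}=\sup\{\lambda:f-\lambda=s_0+(\rho^2-\|x\|^2)s_1\},$$
where $s_0,s_1$ are sums of squares and both summands have degree at most $2r$.

Marshall's radius $\rho_\epsilon$ is defined as follows [13, 5.5(2)]. Let $\epsilon>0$ be a lower bound on the unit sphere for the leading form of $f$, and let $a$ be the sum of the absolute values of the coefficients of lower degree. Then $\rho_\epsilon=\max\{1,a/\epsilon\}$. With this radius, $f_{(r)}\to f^*$ as $r\to\infty$.

To bound the required order from below we use inequalities of Markov type, as Stengle [18] did in another setting. By V. Markov's theorem (see [15]), the $j$th coefficient of a polynomial of degree at most $D$, bounded by $1$ on $[-r,r]$, has modulus at most $(D/r)^j/j!$. By taking inner products, the same holds for polynomials with values in a Euclidean space.

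**Lemma 6.1** *Let $q(s)=\sum q_js^j$ have degree at most $r$, where $r\ge1$, and take values in a Euclidean space. Suppose that $0<\delta\le1/6$ and that $\|q(s)\|\le(1+|s|)^d$ for real $|s|\le r/\delta$. Then $\sum_{j\le d}\|q_j\|\le C$ and $\sum_{j>d}\|q_j\|\le C\delta$.*

**Proof** Let $r'$ be the odd number in $\{r,r+1\}$. The function $\kappa(u)=\sin(r'\arcsin(u/r'))/u$ is a polynomial of degree at most $r$. It satisfies $\kappa(0)=1$, and $|\kappa(u)|\le\min\{1,1/|u|\}$ on $[-r,r]$.

Thus $\delta^d\kappa(u)^dq(u/\delta)$ has degree at most $(d+1)r$ and is bounded by $2^d$ on $[-r,r]$. By Markov's theorem it is bounded by $C$ on the complex disc $|u|\le1/3$. On that disc the same theorem gives $|\kappa(u)-1|\le e^{1/3}-1<1/2$.

Cauchy's estimate now gives $\|q_j\|\le C\delta^{-d}(3\delta)^j$, which proves the second assertion. It follows that $\sum_{j\le d}q_js^j$ is bounded by $C$ on $[-1,1]$, which proves the first. ∎

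**Theorem 6.2** *Fix $d\ge2$ and $B$, and let $f$ be a test polynomial (1.2). With probability at least $1-Ce^{-cn}$, we have $f^*<0$ and*
$$f_{(r)}/f^*\ge c\,n^{d(2d-3)/2}\qquad\text{for all }\rho>0\text{ and }\ d\le r\le c\,(\rho/\sigma)\,n^{5/4-2d}.$$
*For Marshall's radius $\rho=\rho_\epsilon$, with any admissible $\epsilon$, this holds for all $d\le r\le c\,n^{d-3/4}$.*

**Proof** Normalize as in (1.3), and write $\rho$ for the normalized radius $\rho/\sigma$. With the stated probability the estimates of Theorem 5.3 hold. By Lemma 5.2(3), (5.3) and (5.4), we may also assume that there is $L\in\mathcal K'$ with
$$L^t(f)\le-nt^m,\qquad t=cn^{3k/4-1}.$$
It suffices to show that $f_{(r)}\le-nt^m/2$ in the given range. Suppose not. Then
$$h:=f+nt^m/2=\|q\|^2+(1-\|x\|^2/\rho^2)\|q'\|^2,$$
where $q,q'$ are vectors of polynomials of degree at most $r$. Let $\bar q,\bar q'$ be their truncations to degree at most $d$, and put $e=h-\|\bar q\|^2-\|\bar q'\|^2\in P_d$. Since $L^t$ is positive,
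$$L^t(e)\le-nt^m/2.\tag{6.1}$$

Fix $x\ne0$. Let $b(x)$ be the sum of the absolute values of the homogeneous parts of $h$ at $x$, and put $\delta=2r\|x\|/\rho$. For $|s|\le r/\delta$, both $\|q(sx)\|^2$ and $\frac34\|q'(sx)\|^2$ are at most $b(x)(1+|s|)^m$. If $\delta\le1/6$, Lemma 6.1 gives
$$|e(x)|\le C\delta\,b(x).\tag{6.2}$$

Now let $x=tt_0y$, with $y$ standard Gaussian. Only $O(n^j)$ pairs $\alpha,\beta\in\Lambda_j$ have all entries of $\alpha+\beta$ even, so $\|g_j\|_\gamma\le Cn^{j/2}$. Since $n^{k/2}\le Cnt$, it follows that $\mathbb E_y\,b(x)\le Cnt^m$.

By Gaussian hypercontractivity, the $L^4$ and $L^2$ norms on $P_d$ are equivalent, with constants depending only on $d$. The Paley–Zygmund inequality therefore gives $|e(x)|\ge\frac12\|e(tt_0y)\|_\gamma$ with probability at least $c$. By Markov's inequality, some nonzero $x$ with this property also satisfies $\|x\|\le Ct\sqrt n$ and $b(x)\le Cnt^m$.

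If the constant in the range of $r$ is small, then $\delta\le1/6$ at this point. By (6.1), the definition of $\mathcal K'$ and (6.2),
$$\frac{nt^m}{2}\le C_0n^{d/2}\|e(tt_0y)\|_\gamma\le C\,\frac{rt\,n^{(d+1)/2}}{\rho}\,nt^m\le C\,\frac{r\,n^{2d-5/4}}{\rho}\,nt^m .$$
This is a contradiction when that constant is small enough.

Finally, return to (1.2). The minimum of $\sum x_i^m$ on the unit sphere is $n^{1-d}$, so $\epsilon\le n^{1-d}$. Since $\mathbb E|\xi_\alpha|\ge1/B$, Hoeffding's inequality gives $\sum_{\Lambda_k}|\xi_\alpha|\ge cn^k$ with the stated probability. Hence $\rho_\epsilon\ge c\sigma n^{3d-2}$, and the last assertion follows. ∎

**Conclusions 6.3** (1) For the test polynomials, the answer to Marshall's question depends on which parameter is large. In high degree, with $n$ fixed, the unconstrained semidefinite program almost always returns both the minimum and the minimizer.

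(2) The behaviour observed in [14] does not persist in many variables. For quartics, $f^{\rm sos}$ is typically off by a factor of order $n$. On Marshall's ball a factor of this order remains up to relaxation order $cn^{5/4}$.

(3) These results are asymptotic. Theorem 4.3 comes with no rate of convergence, and we do not claim that the exponent $d-3/4$ in Theorem 6.2 is optimal. The location of the transition when $n$ and $d$ grow together is left open.
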